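\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sf}{\mathbb{S}^{n}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Dt}{\mathcal{D}}
\newcommand{\Nf}{\mathcal{N}}
\newcommand{\Ef}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}

\title[Error bounds for optimal transport on the sphere]{Sharp error bounds for monotone approximations of optimal transport on the sphere}
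\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove sharp error bounds for monotone finite difference approximations of optimal transport on the sphere, with either the squared geodesic cost or the logarithmic cost of reflector design. Hamfeldt and Turnquist showed that these schemes converge once a gradient constraint is added, provided that the constrained PDE has a unique mean-zero viscosity solution. Their argument gives no rate. For classical solutions we remove the uniqueness assumption and show that a truncation error $\tau$ on bounded subsets of $C^{2+s}$, $0<s\le2$, produces an error $\bO(\tau+\tau^{1/s})$ in the maximum norm. This holds for every continuous monotone scheme, on any point cloud and in any dimension, and neither term can be improved. For local schemes the transport map converges in $L^2$ at the same rate. A second-order constraint eliminates the term $\tau^{1/s}$. The proofs use smooth barriers, found by a fixed point argument, that touch the error near most points of the sphere.
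\end{abstract}

\maketitle

This article concerns the accuracy of finite difference methods for optimal transport on the unit sphere $\Sf$, $n\ge2$. The data are two densities $f_1,f_2$ of equal mass, and the unknown is the map
\begin{equation}\label{eq:OT}
T=\argmin_{T_\#f_1=f_2}\int_{\Sf}c(x,T(x))f_1(x)\,dx .
\end{equation}

We treat two cost functions. The first,
\begin{equation}\label{eq:squareCost}
c(x,y)=\tfrac12d(x,y)^2,
\end{equation}
with $d$ the geodesic distance, is used to adapt meshes in meteorology~\cite{McRae,Weller}. The second,
\begin{equation}\label{eq:logCost}
c(x,y)=-\log\abs{x-y},
\end{equation}
describes the design of a far-field reflector~\cite{GlimmOliker,Wang}. In both cases $T$ is determined by the gradient of a potential $u$, which solves an equation of Monge-Amp\`ere type.

In Euclidean space, several monotone schemes are known to converge for the quadratic cost~\cite{BenamouDuval,BonnetMirebeau,HamfeldtBVP}. Pointwise rates are available for the Monge-Amp\`ere equation with Dirichlet data, where the boundary supplies barriers~\cite{NNZ}. For semi-discrete methods, which solve a nearby transport problem exactly, stability estimates bound the $L^2$ error in a regular map by $\bO(h^{1/2})$~\cite{Berman,LiNochetto}.

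On $\mathbb S^2$, Hamfeldt and Turnquist~\cite{HT} introduced a framework that covers general consistent, monotone schemes, and they implemented it in~\cite{HTscheme}. They add a constraint on the discrete gradient and obtain uniform convergence by compactness. The conclusion is qualitative, and it assumes that the constrained PDE has a unique mean-zero Lipschitz viscosity solution. In later work~\cite{HTrates} they studied rates for linear equations and linear schemes on a closed $n$-dimensional manifold. Pinning the solution on a small cap, they bounded the error by $\bO(\tau^{1/(n+1)})$, where $\tau$ is the truncation error. They also observed an error of size $\sqrt\tau$ in a one-dimensional example, and they left nonlinear equations for future work. We know of no published error bound for the schemes of~\cite{HT}.

There are three obstacles to such a bound. (1)~Mass balance rules out strict subsolutions and supersolutions, so the usual barriers do not exist. (2)~A general monotone scheme does not conserve mass, and it need not be differentiable or uniformly elliptic. Thus neither the stability theory of optimal transport nor discrete regularity theory applies to it. (3)~The grid may split into interlaced parts that interact only through the gradient constraint.

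In this article, we determine the worst-case accuracy of the framework of~\cite{HT} for classical solutions, without changing the method and without the uniqueness assumption. Suppose that $u\in C^{2+s}$ with $0<s\le2$, and that the scheme has truncation error $\tau$ on bounded subsets of $C^{2+s}$. We prove that the discrete solution $v^h$ on the grid $\G^h$ satisfies
\[
\osc_{\G^h}\,(v^h-u)\le C\bigl(\tau+\tau^{1/s}\bigr)
\]
(Theorem~\ref{thm:main}). The $C^3$ setting of~\cite{HT} corresponds to $s=1$, and there the error is simply proportional to the truncation error. If the scheme is local, the map read off from $v^h$ has an $L^2$ error of the same order, with no loss of a square root (Theorem~\ref{thm:map}). Both terms in the bound are attained (Theorem~\ref{thm:sharp}). The term $\tau^{1/s}$ disappears if the gradient constraint is replaced by a semiconvexity constraint (Theorem~\ref{thm:second}), and this gives second-order convergence on arbitrary point clouds (Corollary~\ref{cor:cloud}). All our results require positive densities and a classical solution. They do not address the case $f_1\in L^p$, which is also considered in~\cite{HT}.

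The method is to touch the error from above and from below by two smooth functions whose gradients have size $\tau$. We choose each of them so that more than half of the sphere lies close to its contact points. An upper and a lower contact point are then close to each other, and the gradient constraint bounds the gap between them. The model for this argument is the Lewy-Stampacchia inequality for the obstacle problem~\cite{LewyStampacchia}. Measuring contact sets is also central to~\cite{CSW} and to Savin's work on equations that are elliptic only near one solution~\cite{Savin}, and inf-convolutions of discrete solutions were used in~\cite{CS}. The new ingredient is a version of the obstacle problem whose solutions are smooth enough to be inserted into an arbitrary consistent scheme (Lemma~\ref{lem:barrier}).

\section{Background}

\subsection{Optimal transport on the sphere}
We write $B(x,r)$ for closed geodesic balls and $\nabla$, $D^k$ for covariant derivatives, and we set
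\[
\abs{\phi}_k(x)=\sum_{i=1}^k\abs{D^i\phi(x)} .
\]
The space $C^{2+s}$ is $C^{2,s}$ if $0<s\le1$ and $C^{3,s-1}$ if $1<s\le2$.

For fixed $x$, the cost~\eqref{eq:squareCost} is singular only at $y=-x$, and the cost~\eqref{eq:logCost} only at $y=x$. Away from that point, $y\mapsto-\nabla_xc(x,y)$ is a diffeomorphism. Its image is the set of tangent vectors with $\abs p<\pi$ in the first case and the whole tangent space in the second. Denote its inverse by $T(x,p)$ and put
\[
A(x,p)=D^2_{xx}c(x,T(x,p)),\qquad H_0(x,p)=\frac{\abs{\det D^2_{xy}c(x,T(x,p))}}{f_2(T(x,p))}.
\]
To a function $\Phi\in C^2$ we associate $T_\Phi(x)=T(x,\nabla\Phi(x))$ and $W_\Phi=D^2\Phi+A(x,\nabla\Phi)$. The potential solves
\begin{equation}\label{eq:PDE}
F[u]\equiv-\det W_u+f_1(x)H_0(x,\nabla u)=0,\qquad W_u\ge0,
\end{equation}
and the optimal map is $T_u$. A \emph{classical solution} is a $C^2$ function for which $T_u$ is defined and~\eqref{eq:PDE} holds at every point.

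\subsection{Regularity}
We fix $s\in(0,2]$ and assume the following throughout.

\begin{hypothesis}[Conditions on data]\label{hyp:data}
The data have these properties.
\begin{enumerate}
\item[(a)] The densities $f_1,f_2$ are continuous and positive, their integrals agree, and $f_2\in C^{1,1}(\Sf)$.
\item[(b)] The cost is~\eqref{eq:squareCost} or~\eqref{eq:logCost}.
\item[(c)] Equation~\eqref{eq:PDE} has a classical solution $u\in C^{2+s}(\Sf)$, normalized to have mean zero.
\end{enumerate}
\end{hypothesis}

Condition (c) is supplied by the following known results.

\begin{theorem}[Regularity]\label{thm:regularity}
Let $f_1,f_2$ be positive densities of equal mass.
\begin{enumerate}
\item[(a)] {\upshape\cite[Theorem~2.4 and Section~2.2]{Loeper}} For either cost, if $f_1,f_2\in C^{1,1}$ then~\eqref{eq:PDE} has a classical solution that belongs to $C^{3,\gamma}$ for all $\gamma<1$. It belongs to $C^\infty$ if the densities do.
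\item[(b)] {\upshape\cite[Corollary~5.3]{FKM}, \cite{LTW}} For the cost~\eqref{eq:squareCost}, if $f_1,f_2\in C^{0,\gamma}$ with $0<\gamma<1$, then~\eqref{eq:PDE} has a classical solution in $C^{2,\gamma}$.
\end{enumerate}
\end{theorem}

In particular, every $s<2$ is allowed in the smooth case of~\cite{HT}. (Positivity of $f_1$ is not listed among the hypotheses there, but that case relies on part~(a).) We abbreviate
\[
W=W_u,\qquad \alpha=\min\{s,1\},\qquad \beta=\alpha/4 .
\]
The matrix $W$ is uniformly positive definite, since $W\ge0$ and its determinant is positive.

\subsection{Monotone approximation schemes}
Let $\G^h\subset\Sf$ be a finite set of nodes with resolution $h=\max_{x\in\Sf}\dist(x,\G^h)$. We consider schemes of the form
\[
F^h[v](x)=F^h(x,v(x)-v(\cdot)),\qquad x\in\G^h .
\]

\begin{definition}[Monotonicity~\cite{BS,Oberman}]
The scheme $F^h$ is \emph{monotone} if it is non-decreasing in each difference $v(x)-v(y)$.
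\end{definition}

Equivalently, $F^h[v](x)\le F^h[\Phi](x)$ whenever $v-\Phi$ attains its minimum over $\G^h$ at $x$. The schemes in~\cite{HT} are monotone and consistent with an extension $F^+$ of $F$. This extension agrees with $F[\Phi]$ where $W_\Phi\ge0$ and is positive where $W_\Phi$ has a negative eigenvalue. The two operators coincide near $u$, and we need $F^+$ only in Section~\ref{sec:sharp}.

Below, $C$ denotes a positive constant that may depend on $n$, $s$, the data, $u$, and the constants in our hypotheses. It never depends on $h$ or on the length scale $\rho$ introduced in the next section. All statements are for sufficiently small $h$ and $\rho$.

\section{Barriers on the Sphere}
This section constructs the functions with which the error will be compared. No scheme is involved yet.

\subsection{Linearization of the PDE}
We first record two standard consequences of Hypothesis~\ref{hyp:data}.

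\begin{lemma}[Transport map]\label{lem:map}
If $\Phi\in C^2(\Sf)$ and $W_\Phi$ is defined and positive definite everywhere, then $T_\Phi$ is a $C^1$ diffeomorphism of $\Sf$. Moreover, there is $\kappa>0$ such that
\[
\Dt(x',x)=u(x')+c(x',T_u(x))-u(x)-c(x,T_u(x))
\]
satisfies $\Dt(x',x)\ge\kappa\,d(x',x)^2$ for all $x,x'$, and $\Dt(x',x)\le\kappa^{-1}d(x',x)^2$ when $d(x',x)\le\kappa$.
\end{lemma}

\begin{proof}
Differentiation of $\nabla\Phi=-\nabla_xc(x,T_\Phi)$ gives $W_\Phi=-D^2_{xy}c\,DT_\Phi$. Hence $T_\Phi$ is a local diffeomorphism and so a covering map. It is a diffeomorphism because $\Sf$ is simply connected.

For each $y$, the lower semicontinuous function $u+c(\cdot,y)$ has a minimum. This cannot occur at the singular point of the cost: there~\eqref{eq:logCost} is infinite, and~\eqref{eq:squareCost} decreases at rate $\pi$ in every direction while $u$ is differentiable. Thus the minimizer is a critical point, which must be $T_u^{-1}(y)$. It follows that $\Dt(x',x)>0$ for $x'\ne x$. Near the diagonal both bounds follow from Taylor's theorem, since $\Dt(\cdot,x)$ has gradient $0$ and Hessian $W(x)$ at $x$. Away from the diagonal the lower bound follows from lower semicontinuity and compactness.
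\end{proof}

\begin{lemma}[Linearized operator]\label{lem:linear}
There is a uniformly elliptic operator $L\phi=\tr(\cof W\,D^2\phi)+b\cdot\nabla\phi$ with $C^{0,\alpha}$ coefficients that has the following properties.
\begin{enumerate}
\item[(a)] For some $\delta>0$, we have $\abs{F[u+\phi]+L\phi}\le C\abs\phi_2^2$ at every point where $\abs\phi_2\le\delta$.
\item[(b)] There is a probability measure $m$ with a positive continuous density such that $\int L\phi\,dm=0$ for all $\phi\in C^2(\Sf)$.
\item[(c)] If $g\in C^{0,\beta}$ and $\int g\,dm=0$, then $L\psi=g$ has a unique mean-zero solution, and $\norm\psi_{C^{2,\beta}}\le C\norm g_{C^{0,\beta}}$. Also, $\norm{\abs\psi_2}_{L^q}\le C_q\norm{L\psi}_{L^q}$ for all $\psi\in C^2(\Sf)$ and $1<q<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near the graph of $\nabla u$, the function $A$ is smooth and $H_0$ is positive and $C^{1,1}$. By~\eqref{eq:PDE}, $f_1\in C^{0,\alpha}$. We let $-L$ be the linearization of $F$ at $u$, and (a) is Taylor's theorem.

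For $\Phi$ close to $u$ in $C^2$ we have
\[
f_2(T_\Phi)\abs{\det DT_\Phi}=\frac{\det W_\Phi}{H_0(x,\nabla\Phi)}=f_1-\frac{F[\Phi]}{H_0(x,\nabla\Phi)} .
\]
By Lemma~\ref{lem:map} and mass balance, the last quotient has integral zero. Take $\Phi=u+t\phi$, divide by $t$, and let $t\to0$. This gives (b), with $dm$ proportional to $dx/H_0(x,\nabla u)$.

By Schauder theory $L:C^{2,\beta}\to C^{0,\beta}$ is Fredholm of index zero, and by the strong maximum principle its kernel consists of the constants. Its range therefore has codimension one, and by (b) it is $\{g:\int g\,dm=0\}$. This proves the first part of (c). The second follows from the interior estimate~\cite[Theorem~9.11]{GT} by the usual compactness argument, because $W^{2,q}$ solutions of $L\psi=0$ are classical~\cite[Theorem~9.19]{GT} and hence constant.
\end{proof}

\subsection{Test functions}
Fix a small length $\rho>0$ and a maximal $\rho$-separated set $\{z_j\}\subset\Sf$. The balls $B(z_j,\rho)$ cover the sphere, and the balls $B(z_j,7\rho)$ have bounded overlap. Choose a smooth partition of unity $\eta_j\ge0$ with
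\[
\operatorname{supp}\eta_j\subset B(z_j,2\rho),\qquad \abs{\eta_j}_k\le C_k\rho^{-k},\qquad C^{-1}\rho^n\le m_j\equiv\int\eta_j\,dm\le C\rho^n .
\]
Note that $\sum m_j=1$.

Let $K\psi(x)=\int k_\rho(x,y)\psi(y)\,dy$ be a standard mollifier at scale $\rho$. Its kernel is smooth and non-negative, depends only on $d(x,y)$, vanishes for $d(x,y)\ge\rho$, has integral one, and has derivatives of order $i$ bounded by $C_i\rho^{-n-i}$. For $\psi\in C^2(\Sf)$ define the seminorms
\[
P_j(\psi)=\rho^{-n}\int_{B(z_j,7\rho)}\abs\psi_2\,dx,\qquad Q_j(\psi)=\max_{B(z_j,6\rho)}\abs{K\psi}_3 .
\]

The operator $K$ commutes with rotations, and hence with the vector fields $x_i\partial_l-x_l\partial_i$, which span every tangent space. Writing $X^I$ for products of these fields, we see that $\abs\psi_k$ is comparable to $\sum_{1\le\abs I\le k}\abs{X^I\psi}$. Therefore
\begin{equation}\label{eq:mollify}
\abs{K\psi}_k\le CK\abs\psi_k,\qquad k=1,2,3 .
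\end{equation}
We can also write $L=\sum_{1\le\abs I\le2}a_IX^I$ with $a_I\in C^{0,\alpha}$, so that
\[
(LK\psi-KL\psi)(x)=\sum_I\int k_\rho(x,y)\bigl(a_I(x)-a_I(y)\bigr)X^I\psi(y)\,dy .
\]
Combining these facts, and letting the third derivative fall on the kernel, we obtain
\begin{equation}\label{eq:local}
\abs{K\psi}_2+\rho\abs{K\psi}_3+\rho^{-\alpha}\abs{LK\psi-KL\psi}\le CP_j(\psi)\quad\text{on }B(z_j,6\rho).
\end{equation}

Our test functions are indexed by vectors $\theta=(\theta_j)$ with $\sum m_j\theta_j=0$. Define the mean-zero function $\psi_\theta$ and the smooth function $\phi_\theta$ by
\[
L\psi_\theta=\sum_j\theta_j\eta_j,\qquad \phi_\theta=K\psi_\theta .
\]
Both depend linearly on $\theta$. We set $\norm\theta_\infty=\max\abs{\theta_j}$ and $\norm\theta_1=\sum m_j\abs{\theta_j}$, and we write $P_j,Q_j$ for $P_j(\psi_\theta),Q_j(\psi_\theta)$.

\begin{lemma}[Uniform bounds]\label{lem:uniform}
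For $t\in\{s,1\}$ and all $j$,
\begin{gather*}
\abs{\nabla\psi_\theta}+\abs{\nabla\phi_\theta}\le C\norm\theta_\infty,\qquad
\abs{\phi_\theta}_2+P_j\le C\rho^{-\beta}\norm\theta_\infty,\\
\norm{\phi_\theta}_{C^{2+t}}\le C\rho^{-t}\norm\theta_\infty .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:linear}(c) with $q>n$, Sobolev embedding, and~\eqref{eq:mollify}. Since $\norm{L\psi_\theta}_{C^{0,\beta}}\le C\rho^{-\beta}\norm\theta_\infty$, we have $\norm{\psi_\theta}_{C^{2,\beta}}\le C\rho^{-\beta}\norm\theta_\infty$. This gives the second bound. The third follows from the mollifier estimate $\norm{K\psi}_{C^{2+t}}\le C\rho^{\beta-t}\norm\psi_{C^{2,\beta}}$, which is valid because $t>\beta$.
\end{proof}

The next lemma is needed only for the transport map.

\begin{lemma}[Integral bounds]\label{lem:integral}
We have
\begin{gather*}
\sum_jm_jP_j^2\le C\norm\theta_\infty\norm\theta_1,\qquad
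\sum_jm_jP_j\le C\rho^{-\beta}\norm\theta_1,\\
\sum_jm_jQ_j\le C\rho^{-1}\norm\theta_1 .
\end{gather*}
\end{lemma}

\begin{proof}
By H\"older's inequality, bounded overlap, and Lemma~\ref{lem:linear}(c), every $\psi\in C^2$ satisfies
\begin{equation}\label{eq:Lq}
\sum_jm_jP_j(\psi)\le\Bigl(\sum_jm_jP_j(\psi)^q\Bigr)^{1/q}\le C_q\norm{L\psi}_{L^q},\qquad 1<q<\infty .
\end{equation}
By convexity, $\norm{L\psi_\theta}_{L^q}^q\le C\sum m_j\abs{\theta_j}^q$. The choice $q=2$ gives the first bound. For the rest of the proof let $q=n/(n-\beta)$. The second bound follows from
\[
\Bigl(\sum_jm_j\abs{\theta_j}^q\Bigr)^{1/q}\le(\min_jm_j)^{1/q-1}\norm\theta_1\le C\rho^{-\beta}\norm\theta_1 .
\]

For the third bound write $\psi_\theta=\sum_i\theta_i\psi_i$, where $\psi_i$ is the mean-zero solution of $L\psi_i=\eta_i-m_i$. It suffices to show that $\sum_jm_jQ_j(\psi_i)\le C\rho^{n-1}$ for each $i$. Take normal coordinates at $z_i$, and change them linearly into coordinates $\xi$ in which the principal part of $L$ at $z_i$ is the Laplacian. Let $U$ be the Newtonian potential of $\eta_i$ in these coordinates, so that $\Delta U=\eta_i$. By scaling,
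\[
\abs{D^kU(\xi)}\le C\rho^n(\rho+\abs\xi)^{2-n-k},\qquad k=1,2,3 .
\]
Let $\zeta$ be a cutoff function of fixed size that equals one near $\xi=0$. On the support of $\nabla\zeta$ we have $\abs U\le C\rho^n$. Hence
\[
\abs{\zeta U}_3\le C\rho^n(\rho+\abs\xi)^{-n-1},\qquad
\abs{L(\zeta U)-\eta_i}\le C\rho^n(\rho+\abs\xi)^{\alpha-n}.
\]
The first inequality and~\eqref{eq:mollify} give
\[
\sum_jm_jQ_j(\zeta U)\le C\rho^{2n}\sum_j(\rho+d(z_i,z_j))^{-n-1}\le C\rho^{n-1}.
\]
Since $q(n-\alpha)<n$, the second gives $\norm{L(\psi_i-\zeta U)}_{L^q}\le C\rho^n$. By~\eqref{eq:local} and~\eqref{eq:Lq}, we conclude that $\sum_jm_jQ_j(\psi_i-\zeta U)\le C\rho^{n-1}$ as well.
\end{proof}

\subsection{Contact points}
We now adapt $\theta$ to a given obstacle. The aim is that $L\phi_\theta$ should rise above a negative background value only near points where $\phi_\theta$ touches the obstacle. This is a finite-dimensional complementarity problem, which we solve by Brouwer's theorem in the manner of~\cite{HartmanStampacchia}.

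\begin{lemma}[Adapted barriers]\label{lem:barrier}
Let $w$ be a continuous function on a non-empty compact set $Z\subset\Sf$, and let $a>0$. There exist numbers $g_j\in[0,1]$ with $\max_jg_j=1$ such that the following holds with
\[
\bar g=\sum_jm_jg_j,\qquad \theta_j=a(g_j-\bar g).
\]
Whenever $g_j>0$, the function $w-\phi_\theta$ attains its minimum over $Z$ at a point $x_j\in B(z_j,5\rho)$, and
\begin{equation}\label{eq:LS}
\theta_j\le L\phi_\theta(x_j)+C\rho^\alpha P_j .
\end{equation}
The constant does not depend on $Z$, $w$, or $a$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of indices for which $Z_i=Z\cap B(z_i,\rho)$ is non-empty. For $\lambda\in[0,1]^{\mathcal I}$ put
\[
g_j=\max\{\lambda_i:\ i\in\mathcal I,\ d(z_i,z_j)\le4\rho\},
\]
where an empty maximum is zero, and define $\theta$ as in the statement. The quantities
\[
\gamma_i=\min_{Z_i}(w-\phi_\theta),\qquad \sigma=\max_{i\in\mathcal I}(\lambda_i-\gamma_i)
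\]
are continuous in $\lambda$. Thus $\lambda\mapsto\bigl((1+\lambda_i-\gamma_i-\sigma)_+\bigr)_{i\in\mathcal I}$ is a continuous map of $[0,1]^{\mathcal I}$ into itself, and each of its values has a component equal to one. Let $\lambda$ be a fixed point. Then $\max g_j=\max\lambda_i=1$. Furthermore $\gamma_i\ge1-\sigma$ for all $i\in\mathcal I$, with equality if $\lambda_i>0$. As the sets $Z_i$ cover $Z$, each $Z_i$ with $\lambda_i>0$ contains a minimizer of $w-\phi_\theta$ over $Z$.

Suppose that $g_j>0$. Choose $i$ with $\lambda_i=g_j$ and $d(z_i,z_j)\le4\rho$, and let $x_j\in Z_i$ be such a minimizer. The numbers $K\eta_l(x_j)$ are non-negative and sum to one. If $K\eta_l(x_j)\neq0$ then $d(x_j,z_l)\le3\rho$, so $d(z_i,z_l)\le4\rho$ and $g_l\ge\lambda_i=g_j$. Consequently
\[
KL\psi_\theta(x_j)=\sum_l\theta_lK\eta_l(x_j)\ge\theta_j,
\]
and~\eqref{eq:LS} follows from~\eqref{eq:local}.
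\end{proof}

We call an index $j$ \emph{active} if $g_j>0$. Observe that $\norm\theta_\infty\le a$, and that the masses $m_j$ of the active indices sum to at least $\bar g$.

\section{Error Bounds}

\subsection{Discrete formulation}
We recall the method of~\cite{HT}. Choose $R>\max\abs{\nabla u}$ and a search radius $r(h)$ with $r(h)\to0$ and $h/r(h)\to0$. Let $\Nf(x)$ be the set of nodes other than $x$ in $B(x,r(h))$, and define
\[
E^h[v](x)=\max_{y\in\Nf(x)}\frac{v(x)-v(y)}{d(x,y)},\qquad G^h[v]=\max\{F^h[v],E^h[v]-R\}.
\]
With $\tau=\tau(h)$ the truncation error, one first solves
\begin{equation}\label{eq:scheme}
G^h[v^h]+\tau v^h=0\quad\text{on }\G^h
\end{equation}
and then sets $u^h=v^h-A^h(v^h)$, where $A^h$ is a discrete average. We denote the local consistency error by
\[
e^h[\phi](x)=\abs{F^h[u+\phi](x)-F[u+\phi](x)} .
\]

\begin{hypothesis}[Conditions on schemes]\label{hyp:scheme}
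The scheme $F^h$ and the numbers $0<\tau(h)\to0$ have these properties.
\begin{enumerate}
\item[(a)] $F^h$ is monotone, and $F^h[v]$ is continuous in $v$.
\item[(b)] There is $\delta>0$, and for every $\Lambda>0$ there is $C_\Lambda$, such that $e^h[\phi]\le C_\Lambda\tau$ on $\G^h$ for all $\phi\in C^\infty(\Sf)$ with $\max\abs\phi_2\le\delta$ and $\norm\phi_{C^{2+s}}\le\Lambda$.
\end{enumerate}
\end{hypothesis}

Condition (b) differs from the definition of truncation error in~\cite{HT} in two ways. It is imposed only near $u$, and its constant must be uniform on bounded sets, as it is when obtained from a Taylor expansion. We place no condition on the point cloud. We decrease $\delta$ so that Lemma~\ref{lem:linear}(a) applies and $\max\abs{\nabla u}+2\delta\le R$, and we write
\[
\eps=\tau+\tau^{1/s}.
\]

\subsection{Stability}
The first lemma is essentially contained in~\cite[Section~3.2]{HT}. We give a proof under the present hypotheses.

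\begin{lemma}[Existence and stability]\label{lem:stability}
Under Hypothesis~\ref{hyp:scheme}, equation~\eqref{eq:scheme} has a unique solution. It satisfies $\abs{G^h[v^h]}\le C\tau$, and
\begin{equation}\label{eq:lip}
\abs{v^h(x)-v^h(y)}\le4(R+1)\,d(x,y),\qquad x,y\in\G^h .
\end{equation}
\end{lemma}

\begin{proof}
The scheme $G^h$ is monotone and continuous. Since $E^h[u]<R$, we have $\abs{G^h[u]}\le C\tau$. Fix $M>C+\max\abs u$ and consider the box of grid functions with $\abs{v-u}\le M$. By monotonicity, the residual $G^h[v]+\tau v$ of such a function is positive wherever $v=u+M$ and negative wherever $v=u-M$. The map that subtracts the residual from $v$ and then projects onto the box has a fixed point. The signs of the residual exclude the boundary of the box, so this fixed point solves~\eqref{eq:scheme}. It is bounded independently of $h$, whence $\abs{G^h[v^h]}\le C\tau$. If $v$ and $v'$ are two solutions, monotonicity at a maximum of $v-v'$ gives $v\le v'$. This proves uniqueness.

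Finally $E^h[v^h]\le R+1$, so $\abs{v^h(x)-v^h(y)}\le(R+1)d(x,y)$ when $d(x,y)\le r(h)$. For more distant nodes, divide a geodesic from $x$ to $y$ into $\lceil d(x,y)/h\rceil$ equal parts and replace each division point by a nearest node. The resulting chain has steps of length at most $3h\le r(h)$ and total length at most $4d(x,y)$.
\end{proof}

From now on $w=v^h-u$ denotes the error, which is a function on $\G^h$. Apart from~\eqref{eq:lip}, the scheme enters the proofs of Theorems~\ref{thm:main} and~\ref{thm:map} only through the next lemma.

\begin{lemma}[Inequalities at contact points]\label{lem:contact}
Assume Hypothesis~\ref{hyp:scheme}. Let $x\in\G^h$, and let $\phi\in C^\infty(\Sf)$ satisfy $\max\abs{\nabla\phi}\le\delta$ and $\abs\phi_2(x)\le\delta$. If $w-\phi$ attains its minimum over $\G^h$ at $x$, then
\[
L\phi(x)\le C\tau+e^h[\phi](x)+C\abs\phi_2(x)^2 .
\]
If $w-\phi$ attains its maximum at $x$, then the same bound holds for $-L\phi(x)$.
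\end{lemma}

\begin{proof}
At a minimum, monotonicity gives $G^h[u+\phi](x)\ge G^h[v^h](x)\ge-C\tau$. Since $E^h[u+\phi]-R\le-\delta<-C\tau$, this forces $F^h[u+\phi](x)\ge-C\tau$. At a maximum, $F^h[u+\phi](x)\le F^h[v^h](x)\le C\tau$. In both cases we conclude with Lemma~\ref{lem:linear}(a).
\end{proof}

\subsection{Convergence theorem}
We can now prove the main result.

\begin{theorem}[Error in the potential]\label{thm:main}
Under Hypotheses~\ref{hyp:data} and~\ref{hyp:scheme}, the solution of~\eqref{eq:scheme} satisfies
\[
\osc_{\G^h}\,(v^h-u)\le C\bigl(\tau+\tau^{1/s}\bigr).
\]
If the average $A^h$ has non-negative weights that sum to one, then
\[
\max_{\G^h}\abs{u^h-u}\le C\bigl(\tau+\tau^{1/s}\bigr)+\abs{A^h(u)} .
\]
\end{theorem}

Since $u$ has mean zero, the last term is the quadrature error of $A^h$ on $u$.

\begin{proof}
Let $N\ge1$ be a constant to be chosen, and set
\[
a=N\tau,\qquad\rho=a^{1/s}.
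\]
Until $N$ is fixed, the constants $C$ do not depend on it. Apply Lemma~\ref{lem:barrier} to $w$ on $Z=\G^h$, and let $\phi=\phi_\theta$. By Lemma~\ref{lem:uniform},
\[
\abs{\nabla\phi}\le Ca,\qquad\abs\phi_2+P_j\le Ca\rho^{-\beta}=C\rho^{s-\beta},\qquad\norm\phi_{C^{2+s}}\le Ca\rho^{-s}=C .
\]
For small $h$, Hypothesis~\ref{hyp:scheme}(b) therefore gives $e^h[\phi]\le C\tau$. Choose $j$ with $g_j=1$. By~\eqref{eq:LS} and Lemma~\ref{lem:contact},
\[
a(1-\bar g)\le C\tau+Ca^2\rho^{-2\beta}+Ca\rho^{\alpha-\beta}.
\]
That is,
\[
1-\bar g\le C\bigl(N^{-1}+\rho^{s-2\beta}+\rho^{\alpha-\beta}\bigr).
\]

Next apply Lemma~\ref{lem:barrier} to $-w$, obtaining $g_j'$, $\theta'$ and $x_j'$, and put $\phi'=-\phi_{\theta'}$. The points $x_j'$ are maximizers of $w-\phi'$, so the second part of Lemma~\ref{lem:contact} gives the same estimate for $1-\bar g'$. Both exponents of $\rho$ in that estimate are positive. We may therefore fix $N$ so that $\bar g>1/2$ and $\bar g'>1/2$ for all small $h$.

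Each of the two sets of active indices now has mass greater than $1/2$, so they have an index $j$ in common. Let $x=x_j$ and $x'=x_j'$. For all nodes $y,y'$,
\[
w(y)\ge w(x)+\phi(y)-\phi(x),\qquad w(y')\le w(x')+\phi'(y')-\phi'(x') .
\]
Since the gradients of $\phi$ and $\phi'$ are $\bO(\tau)$, we obtain
\begin{equation}\label{eq:reduction}
\osc_{\G^h}w\le C\tau+w(x')-w(x),\qquad d(x,x')\le10\rho .
\end{equation}
By~\eqref{eq:lip}, $w(x')-w(x)\le C\rho\le C\tau^{1/s}$. This proves the first assertion. The second follows from the identity $u^h-u=w-A^h(w)-A^h(u)$.
\end{proof}

\begin{remark}
The proof uses~\eqref{eq:scheme} only through the bound $\abs{G^h[v^h]}\le C\tau$. The theorem therefore holds for every grid function with a residual of that size, and the discrete system need not be solved exactly. On $\mathbb S^2$, the piecewise linear extension of $u^h$ used in~\cite{HT} adds only the interpolation error of $u$, which is quadratic in the diameter of the triangles.
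\end{remark}

For $s>1$ the term $\tau^{1/s}$ dominates. It arises only in the last step of the proof, and it can be avoided by constraining second differences instead of first differences. Define
\[
E_2^h[v](x)=\min_{\abs p\le R}\ \max_{y\in\Nf(x)}\frac{v(x)-v(y)+p\cdot\exp_x^{-1}y}{d(x,y)^2},
\]
where $p$ is tangent at $x$. This operator is monotone and continuous.

\begin{theorem}[Error with a semiconvexity constraint]\label{thm:second}
Assume Hypotheses~\ref{hyp:data} and~\ref{hyp:scheme}. Let $R>\max\abs u_2$ and $\tau^{1/s}/r(h)\to0$. If $E^h$ is replaced by $E_2^h$, then~\eqref{eq:scheme} has a unique solution, and
\[
\osc_{\G^h}\,(v^h-u)\le C(\tau+h^2).
\]
\end{theorem}

\begin{proof}
Decrease $\delta$ so that $\max\abs u_2+2\delta\le R$. If $\max\abs\phi_2\le\delta$, the choice $p=\nabla(u+\phi)(x)$ shows that $E_2^h[u+\phi]\le R-\delta$. Hence the proof of Lemma~\ref{lem:stability} goes through, except for~\eqref{eq:lip}, and so does the proof of Lemma~\ref{lem:contact} for such $\phi$. This is enough to obtain~\eqref{eq:reduction}.

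At the upper contact point $x'$ we have $E_2^h[v^h](x')\le R+1$. Thus there is a vector $p$ such that, for every $y\in\Nf(x')$ and $\xi=\exp_{x'}^{-1}y$,
\begin{equation}\label{eq:sandwich}
p\cdot\xi-(R+1)\abs\xi^2\le v^h(y)-v^h(x')\le\nabla(u+\phi')(x')\cdot\xi+C\abs\xi^2 .
\end{equation}
Given a unit vector $\nu$, take $y$ within distance $h$ of $\exp_{x'}(4h\nu)$, so that $\abs{\xi-4h\nu}\le2h$. Choosing $\nu$ in the direction of $p-\nabla(u+\phi')(x')$ shows that this vector has length $\bO(h)$. Hence $\abs{p-\nabla u(x')}\le C(h+\tau)$. Now either $x=x'$ or $x\in\Nf(x')$, and the left inequality in~\eqref{eq:sandwich} gives
\[
w(x')-w(x)\le C(h+\tau)\rho+C\rho^2 .
\]
As $\rho^2\le\rho^s=N\tau$, the result follows from~\eqref{eq:reduction}.
\end{proof}

\subsection{Transport map}
We return to the original constraint $E^h$. The discrete potential assigns to each target point $y\in\Sf$ a node
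\[
S^h(y)\in\argmin_{x\in\G^h}\{v^h(x)+c(x,y)\},
\]
with ties broken in any measurable way. The preimages of the nodes are the Laguerre cells of $v^h$, and $S^h$ approximates $T_u^{-1}$. To estimate its error we ask that the consistency error be determined locally.

\begin{hypothesis}[Locality]\label{hyp:local}
There is a constant $C_*$ such that $h\le C_*\eps$ and
\[
e^h[\phi](x)\le C_*\eps\Bigl(1+\max_{B(x,C_*\eps)}\abs\phi_3\Bigr)
\]
for every node $x$ and every $\phi\in C^\infty(\Sf)$ with $\abs\phi_2\le\delta$ on $B(x,C_*\eps)$.
\end{hypothesis}

This is the form that Taylor's theorem gives to the consistency error of a scheme whose stencil has radius $\bO(\eps)$; see Appendix~\ref{app:scheme} for an example.

\begin{theorem}[Error in the map]\label{thm:map}
Under Hypotheses~\ref{hyp:data}, \ref{hyp:scheme} and~\ref{hyp:local},
\[
\norm{d(S^h,T_u^{-1})}_{L^2(\Sf)}\le C\eps,\qquad\norm{d(S^h,T_u^{-1})}_{L^\infty(\Sf)}\le C\sqrt\eps .
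\]
\end{theorem}

Since $T_u$ is Lipschitz, the cell of a node $x$ lies within $\bO(\eps)$ of $T_u(x)$ in the mean square sense, averaged over all cells.

For the proof we need a barrier that touches near all points outside a set of measure $\bO(\eps)$. By Theorem~\ref{thm:main}, we may add a constant to $w$ so that $0\le w\le C\eps$. This affects neither $S^h$ nor Lemma~\ref{lem:contact}. For $0<a\le1$ define the inf-convolution
\[
w_a(x)=\min_{y\in\G^h}\{w(y)+a\,d(x,y)^2\},\qquad x\in\Sf .
\]
It is continuous, and $0\le w_a\le C\eps$.

\begin{lemma}[Barrier for the inf-convolution]\label{lem:infconv}
There are constants $a\in(0,\kappa/4]$ and $N\ge1$ with the following property. If Lemma~\ref{lem:barrier} is applied to $w_a$ on $Z=\Sf$, with this $a$ and with $\rho=N\eps$, then $\bar g\ge1/2$ and $\norm\theta_1\le C\eps$.
\end{lemma}

\begin{proof}
Let $a\le1$ and $N\ge\max\{1,C_*\}$. In this proof the constants $C$ do not depend on $a$ or $N$, although the required smallness of $h$ does. Write $\phi=\phi_\theta$. By Lemma~\ref{lem:uniform},
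\begin{equation}\label{eq:crude}
\abs{\nabla\phi}\le Ca,\qquad P_j\le Ca\rho^{-\beta},\qquad\abs\phi_3\le Ca/\rho .
\end{equation}
We claim that if $a$ is small, then every active index satisfies
\begin{equation}\label{eq:key}
\theta_j\le C\bigl(\eps+\eps Q_j+\min\{a,P_j\}^2+\rho^{\alpha/3}P_j\bigr).
\end{equation}

Let $y_j$ be a node at which the minimum defining $w_a(x_j)$ is attained, and put $t_j=d(x_j,y_j)$. Then $at_j^2\le C\eps$, so $t_j\le\rho^{1/3}$ for small $h$. We have $w_a\le w(y_j)+a\,d(\cdot,y_j)^2$, with equality at $x_j$. Hence $a\,d(\cdot,y_j)^2-\phi$ has a minimum at $x_j$, and
\begin{equation}\label{eq:jet}
\abs{\nabla\phi(x_j)}=2at_j,\qquad D^2\phi(x_j)\le2aI .
\end{equation}
If $L\phi(x_j)\le0$, then~\eqref{eq:key} follows at once from~\eqref{eq:LS}. Suppose that $L\phi(x_j)>0$. Uniform ellipticity and~\eqref{eq:jet} then give $\abs\phi_2(x_j)\le Ca$. Together with~\eqref{eq:local} and~\eqref{eq:crude}, this shows that for small $a$,
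\begin{equation}\label{eq:small}
\abs\phi_2(x_j)\le C\min\{a,P_j\},\qquad\abs\phi_2\le Ca\le\delta\quad\text{on }B(x_j,\rho).
\end{equation}

Let $\mathcal R$ be the rotation that takes $y_j$ to $x_j$ and fixes all vectors orthogonal to both. It moves no point of $\Sf$ further than $t_j$, so $w(y)\ge w_a(\mathcal Ry)-at_j^2$ for every node $y$. With $\tilde\phi=\phi\circ\mathcal R$ we obtain
\[
(w-\tilde\phi)(y)\ge(w_a-\phi)(\mathcal Ry)-at_j^2\ge(w_a-\phi)(x_j)-at_j^2=(w-\tilde\phi)(y_j).
\]
By~\eqref{eq:crude} and~\eqref{eq:small}, both Lemma~\ref{lem:contact} and Hypothesis~\ref{hyp:local} apply to $\tilde\phi$ at $y_j$. Since $B(x_j,C_*\eps)\subset B(z_j,6\rho)$, they give
\[
L\tilde\phi(y_j)\le C\eps(1+Q_j)+C\min\{a,P_j\}^2 .
\]
The coefficients of $L$ are H\"older continuous, so
\[
\abs{L\tilde\phi(y_j)-L\phi(x_j)}\le Ct_j^\alpha\abs\phi_2(x_j)\le C\rho^{\alpha/3}P_j .
\]
These two inequalities and~\eqref{eq:LS} prove~\eqref{eq:key}.

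We use~\eqref{eq:key} twice, noting that $\alpha/3-\beta=\alpha/12$. First take an index with $g_j=1$. Then~\eqref{eq:crude} gives
\[
1-\bar g\le C\bigl(\eps/a+N^{-1}+a+\rho^{\alpha/12}\bigr).
\]
Second, $\norm\theta_1=2\sum m_j(\theta_j)_+$ because $\sum m_j\theta_j=0$, and $\theta_j>0$ only for active indices. Summing~\eqref{eq:key} and using Lemma~\ref{lem:integral}, we get
\[
\norm\theta_1\le C\eps+C\bigl(N^{-1}+a+\rho^{\alpha/12}\bigr)\norm\theta_1 .
\]
Both conclusions follow if we fix $a$ small and $N$ large, and then take $h$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
For $x\in\Sf$ put $x^*=S^h(T_u(x))$ and $\Ef(x)=d(x^*,x)$. Since $T_u$ is a diffeomorphism, it suffices to estimate $\Ef$. The node $x^*$ minimizes $w+\Dt(\cdot,x)$ over $\G^h$. Comparing it with a node nearest to $x$ and using Lemma~\ref{lem:map}, we find
\begin{equation}\label{eq:supMap}
\kappa\,\Ef(x)^2\le\osc w+\kappa^{-1}h^2\le C\eps .
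\end{equation}
This is the $L^\infty$ bound.

Now fix $a$ and $N$ as in Lemma~\ref{lem:infconv}, keep the notation of its proof, and write $\psi=\psi_\theta$. Let $j$ be active and $x\in\operatorname{supp}\eta_j$, so that $d(x,x_j)\le7\rho$. The minimizing properties of $x^*$ and $y_j$ give
\[
w(x^*)+\Dt(x^*,x)\le w(y_j)+\Dt(y_j,x),\qquad w(y_j)\le w(x^*)+a\,d(x^*,x_j)^2 .
\]
Adding these, we obtain $\kappa\,\Ef(x)^2\le2a\,\Ef(x)^2+2a(7\rho)^2+\kappa^{-1}(7\rho+t_j)^2$. Recall that $a\le\kappa/4$. By~\eqref{eq:jet} and~\eqref{eq:mollify}, it follows that
\begin{equation}\label{eq:activeMap}
\Ef(x)^2\le C\rho^2+C\abs{\nabla\phi(x_j)}^2\le C\rho^2+C\rho^{-n}\int_{B(z_j,6\rho)}\abs{\nabla\psi}^2 .
\end{equation}

Next we bound the energy of $\psi$. Let $\chi=\max\psi-\psi\ge0$. If $j$ is active, then $\phi-\phi(x_j)\le w_a-w_a(x_j)\le C\eps$ on the whole sphere. Also $\abs{\nabla\psi}\le C$, and hence $\abs{\psi-\phi}\le C\rho$. Therefore $\chi\le C\eps$ on $\operatorname{supp}\eta_j$. Lemma~\ref{lem:linear}(b), applied to $\chi^2$, now yields
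\[
\int\cof W\,\nabla\psi\cdot\nabla\psi\,dm=\int\chi\,L\psi\,dm\le\sum_j(\theta_j)_+\int\chi\eta_j\,dm\le C\eps\norm\theta_1\le C\eps^2 .
\]

Finally, write $\int\Ef^2\,dm=\sum_j\int\Ef^2\eta_j\,dm$. By~\eqref{eq:activeMap} and the energy bound, the active indices contribute at most $C\eps^2$. The other indices have $\theta_j=-a\bar g\le-a/2$, so their total mass is at most $2\norm\theta_1/a\le C\eps$. By~\eqref{eq:supMap}, they also contribute at most $C\eps^2$.
\end{proof}

Appendix~\ref{app:scheme} gives a scheme with stencil radius $\bO(h)$ that satisfies Hypotheses~\ref{hyp:scheme} and~\ref{hyp:local} with $\tau=h^s$ on any point cloud. For this scheme our three theorems read as follows.

\begin{corollary}[Rates on general point clouds]\label{cor:cloud}
Assume Hypothesis~\ref{hyp:data}, and let $F^h$ be the scheme of Lemma~\ref{lem:scheme}. With the constraint $E^h$,
\[
\osc_{\G^h}\,(v^h-u)+\norm{d(S^h,T_u^{-1})}_{L^2(\Sf)}\le Ch^{\min\{s,1\}} .
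\]
With the constraint $E_2^h$ and $R>\max\abs u_2$, we have $\osc_{\G^h}(v^h-u)\le Ch^s$. For smooth positive densities the latter bound is $\bO(h^2)$.
\end{corollary}

No map with values in a set of $\bO(h^{-n})$ nodes can have an $L^2$ error $o(h)$, because balls of radius $h/C$ about these nodes cover at most half of the sphere.

\subsection{Sharpness}\label{sec:sharp}
We show that the dependence on $\tau$ in Theorem~\ref{thm:main} cannot be improved. The conditions relating $h$ and $\tau$ below can always be met by enlarging $\tau$, which preserves Hypothesis~\ref{hyp:scheme}. Part~(b) exploits the decoupling of interlaced subgrids that was observed in~\cite[Section~2]{HTrates}.

\begin{theorem}[Lower bounds]\label{thm:sharp}
Assume Hypotheses~\ref{hyp:data} and~\ref{hyp:scheme}. In each of the following cases there is a scheme $\tilde F^h$ that satisfies Hypothesis~\ref{hyp:scheme} with the same $\tau$, and whose solution $v^h$ has the stated property.
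\begin{enumerate}
\item[(a)] If $h/\tau\to0$, then $\osc_{\G^h}(v^h-u)\ge\tau/C$ and $\norm{d(S^h,T_u^{-1})}_{L^2}\ge\tau/C$. This holds with either constraint, and $\tilde F^h$ satisfies Hypothesis~\ref{hyp:local} if $F^h$ does.
\item[(b)] If $1<s\le2$ and $h\le\tau^{4/s}$, then $\osc_{\G^h}(v^h-u)\ge\tau^{1/s}/C$ with the constraint $E^h$.
\end{enumerate}
In both cases, at every node where $F^+[\Phi]$ is defined,
\begin{equation}\label{eq:modified}
\abs{\tilde F^h[\Phi]-F^+[\Phi]}\le\abs{F^h[\Phi]-F^+[\Phi]}+C_\Lambda\tau,
\end{equation}
provided that $\norm\Phi_{C^{2+s}}\le\Lambda$, that $\abs{F^+[\Phi]}\le\Lambda$ at that node, and that $h$ is small in terms of $\Lambda$.
\end{theorem}

Inequality~\eqref{eq:modified} shows that the examples remain consistent far from $u$ if the original scheme is.

\begin{proof}
(a) Fix a smooth non-constant function $\chi$, let $V=u+\tau\chi$, and put
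\[
\tilde F^h[v]=F^h[v]-F^h[V]-\tau V .
\]
The subtracted terms do not depend on $v$, and they are $\bO(\tau)$ by Hypothesis~\ref{hyp:scheme}(b) and Lemma~\ref{lem:linear}(a). So~\eqref{eq:modified} holds and the hypotheses are preserved. We have $\tilde F^h[V]=-\tau V$, while the constraint term at $V$ is at most $-\delta$. Hence $v^h=V$, which gives the first bound.

The node $x^*=S^h(T_u(x))$ minimizes $\tau(\chi-\chi(x))+\Dt(\cdot,x)$. At a node nearest to $\exp_x(-\frac\kappa2\tau\nabla\chi(x))$, this function is at most $-\frac\kappa4\tau^2\abs{\nabla\chi(x)}^2+o(\tau^2)$, uniformly in $x$. At $x^*$ it is at least $-C\tau\,d(x^*,x)$. Thus $d(x^*,x)\ge C^{-1}\tau\abs{\nabla\chi(x)}^2-o(\tau)$, and the second bound follows.

(b) We first construct an oscillating profile. Let $\Sigma\subset\R^{n+1}$ be the union of the spheres of radius $n+1$ centered at the integer points, and let $\ell=2n+2$. A segment of length $\ell$ starts inside one of these spheres and cannot stay inside it, so it meets $\Sigma$. It is not contained in $\Sigma$. By periodicity and compactness, there is $b_0>0$ such that every such segment has a point at distance at least $3b_0$ from $\Sigma$. Define
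\[
\omega=\min\bigl\{1,(\dist(\cdot,\Sigma)/b_0-1)_+\bigr\}.
\]
Every segment of length $\ell$ then contains the center of a ball of radius $b_0$ on which $\omega=0$, and the center of another on which $\omega=1$.

Let $\rho=\tau^{1/s}$, so that $h\le\rho^4$. After dilation by $1/\rho$, a great circle arc of length $\ell\rho$ lies within $\bO(\rho)$ of a segment of length $\ell$. Consequently every such arc passes within distance $h$ of a node $y$ with $\omega(y/\rho)=1$, and of a node with $\omega(y/\rho)=0$. Set
\[
V(x)=u(x)+\sigma\rho\,\omega(x/\rho),
\]
with a fixed $\sigma>0$ so small that $E^h[V]\le R-\delta$. Let $J_-[v](x)$ and $J_+[v](x)$ be the minimum and maximum of
\[
\rho^{-5}\bigl((v-V)(x)-(v-V)(y)\bigr)
\]
over $y\in\G^h\cap B(x,5\ell\rho)$. Then $J_-\le0\le J_+$. The scheme
\[
\tilde F^h[v]=\min\bigl\{\max\{F^h[v],J_-[v]\},J_+[v]\bigr\}-\tau V
\]
is monotone and continuous. Since $J_\pm[V]=0$, its solution is $v^h=V$, and $\osc_{\G^h}(V-u)=\sigma\tau^{1/s}$.

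It remains to prove~\eqref{eq:modified}, which implies Hypothesis~\ref{hyp:scheme}(b). Projection onto an interval does not increase distances, so it suffices to show that $F^+[\Phi](x)$ lies within $C\tau$ of $[J_-[\Phi](x),J_+[\Phi](x)]$. Here and below $C$ depends on $\Lambda$. Put $\phi=\Phi-u$.

Suppose that $F^+[\Phi](x)>J_+[\Phi](x)$. Then $J_+[\Phi](x)\le\Lambda\le\rho^{-1}$, so $\phi(y)-\phi(x)\ge-\rho^4$ at all nodes $y\in B(x,5\ell\rho)$ with $\omega(y/\rho)=1$. Fix a unit vector $\nu$ and expand
\[
\phi(\exp_xt\nu)-\phi(x)=p_1t+p_2t^2+p_3t^3+\bO(\abs t^{2+s}).
\]
The left side is at least $-C\rho^4$ at some points $t_1,t_2,t_3,t_4$ for which $t_i/(\ell\rho)$ lies in $[-4,-3]$, $[-2,-1]$, $[1,2]$, $[3,4]$ respectively. Therefore
\[
\operatorname{sign}(t_i)\,(p_1+p_2t_i+p_3t_i^2)\ge-C\rho^{1+s},\qquad i=1,\dots,4 .
\]
This gives $\abs{p_1}\le C\rho\abs{p_2}+C\rho^2$. Adding the inequalities in pairs also gives
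\[
p_2+p_3(t_1+t_3)\ge-C\rho^s,\qquad p_2+p_3(t_2+t_4)\ge-C\rho^s .
\]
As $t_1+t_3<0<t_2+t_4$, we conclude that $p_2\ge-C\tau$. Since $\nu$ is arbitrary and $\rho^2\le\tau$,
\[
Y\equiv D^2\phi(x)+C\tau I\ge0,\qquad\abs{\nabla\phi(x)}\le C(\rho\abs Y+\tau).
\]
At $x$ we thus have
\begin{equation}\label{eq:perturb}
W_\Phi=W+Y+\bO(\rho\abs Y+\tau),\qquad f_1H_0(x,\nabla\Phi)=\det W+\bO(\rho\abs Y+\tau).
\end{equation}
In particular $W_\Phi>0$. Because $\det(W+Y)\ge\det W+\abs Y/C$, it follows that $F^+[\Phi](x)\le C\tau\le J_+[\Phi](x)+C\tau$.

Suppose instead that $F^+[\Phi](x)<J_-[\Phi](x)\le0$. Then $W_\Phi(x)\ge0$ by the definition of $F^+$. Using the nodes with $\omega(y/\rho)=0$, we obtain~\eqref{eq:perturb} with a matrix $Y\le0$. The number $t=\frac1n\tr(W^{-1}W_\Phi)-1$ satisfies $-1\le t\le-\abs Y/C+C\tau$. By the inequality of arithmetic and geometric means,
\[
\det W_\Phi\le(1+t)^n\det W\le(1+t+C\tau)\det W .
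\]
With~\eqref{eq:perturb}, this gives $F^+[\Phi](x)\ge-C\tau\ge J_-[\Phi](x)-C\tau$.
\end{proof}

\section{Conclusion}
For classical solutions of optimal transport on the sphere, the monotone schemes of Hamfeldt and Turnquist converge without any assumption on the uniqueness of viscosity solutions. Their worst-case error is of order $\tau+\tau^{1/s}$ in every dimension. When the truncation error is controlled by at most three derivatives of the solution, the absence of a boundary therefore costs no accuracy, and for local schemes the same is true of the transport map in $L^2$. For higher-order schemes a loss can occur. It is at worst a square root, and a semiconvexity constraint removes it.

Our barriers are built from the linearized equation, so they need that equation to be uniformly elliptic. We have not determined the sharp rate when the source density vanishes or is discontinuous.

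\appendix

\section{A scheme on general point clouds}\label{app:scheme}
This construction combines two familiar devices: the representation of the determinant by a minimum of linear operators (compare~\cite{BonnetMirebeau}), and the use of Farkas' lemma to find positive stencils~\cite{Seibold}. Choose $p_0>\max\abs{\nabla u}$, with $p_0<\pi$ for the cost~\eqref{eq:squareCost}, and choose $\lambda>1$ with $\lambda^{-1}I<W<\lambda I$. The scheme depends on $u$ only through these two numbers. It is consistent with $F$ on functions that obey the same bounds.

\begin{lemma}[Scheme with stencil radius $\bO(h)$]\label{lem:scheme}
There is an integer $k$, depending only on $n$ and $\lambda$, such that every point cloud with small $h$ carries a scheme of stencil radius $kh$ that satisfies Hypotheses~\ref{hyp:scheme} and~\ref{hyp:local} with $\tau=h^s$.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the set of symmetric matrices with $\det Y=1$ and $\lambda^{-2}I\le Y\le\lambda^2I$. By the inequality of arithmetic and geometric means,
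\begin{equation}\label{eq:bellman}
(\det M)^{1/n}=\min_{Y\in\mathcal Y}\tfrac1n\tr(YM)\qquad\text{if }\lambda^{-1}I\le M\le\lambda I,
\end{equation}
and the minimum is attained at $Y=(\det M)^{1/n}M^{-1}$.

Fix a node $x$ and suppose that $kh\le1$. For nodes $y\in B(x,kh)$ put $\xi_y=(kh)^{-1}\exp_x^{-1}y$. Every point of the unit ball of $\R^n$ is within $C/k$ of some $\xi_y$. Let $\mathcal P$ be the space of polynomials of degree at most three that vanish at the origin, and fix $\dim\mathcal P$ points of the unit ball that are unisolvent for $\mathcal P$. For large $k$ we can choose nodes $y_i$ with $\xi_{y_i}$ close to these points, so that interpolation at the $\xi_{y_i}$ is uniformly bounded. Let $\nabla^hv(x)$ be $(kh)^{-1}$ times the gradient at the origin of the interpolant of the values $v(y_i)-v(x)$.

We claim that for large $k$ and every $Y\in\mathcal Y$ there are weights $\mu_y\ge0$, with $\mu_{y_i}\ge1/k$, such that
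\[
\sum_y\mu_yq(\xi_y)=\tr(YD^2q(0)),\qquad q\in\mathcal P .
\]
If there are no such weights, Farkas' lemma gives $q\in\mathcal P$ of unit norm with $q(\xi_y)\ge0$ for all $y$ and $\tr(YD^2q(0))<\frac1k\sum_iq(\xi_{y_i})$. Suppose that this happens for a sequence $k\to\infty$, with any choice of clouds, nodes and matrices. In the limit we find $Y\in\mathcal Y$ and a non-zero $q\in\mathcal P$ with $q\ge0$ on the unit ball and $\tr(YD^2q(0))\le0$. Then $\nabla q(0)=0$ and $D^2q(0)\ge0$, so $D^2q(0)=0$. Thus $q$ is odd and non-negative, which is impossible. This proves the claim.

Fix such a $k$ and set $\Delta_Y^hv(x)=(kh)^{-2}\sum_y\mu_y(v(y)-v(x))$. Note that $\sum\mu_y\abs{\xi_y}^2=2\tr Y$. Taylor expansion along geodesics therefore shows that
\begin{equation}\label{eq:taylor}
\abs{\Delta_Y^h\Phi-\tr(YD^2\Phi)}(x)+\abs{\nabla^h\Phi-\nabla\Phi}(x)
\le C\min\Bigl\{h^s\norm\Phi_{C^{2+s}},\ h\max_{B(x,kh)}\abs\Phi_3\Bigr\}.
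\end{equation}

Let $\hat A$ and $\hat H_0$ be obtained from $A$ and $H_0$ by first projecting $p$ onto the ball $\abs p\le p_0$. They are Lipschitz in $p$. Let $\sigma(t)=t^n$ on $[\lambda^{-1},\lambda]$, continued with slope one outside this interval. Define
\[
F^h[v]=-\sigma\Bigl(\inf_{Y\in\mathcal Y}\tfrac1n\bigl(\Delta_Y^hv+\tr(Y\hat A(x,\nabla^hv))\bigr)\Bigr)+f_1\hat H_0(x,\nabla^hv).
\]
On a fixed cloud the weights $\mu_y$ with $y\neq x$ are bounded uniformly in $Y$, so $F^h$ is continuous. Raising a difference $v(y_i)-v(x)$ by $t>0$ raises every expression under the infimum by at least $\frac1n(k^{-3}h^{-2}-Ch^{-1})t$, and changes the last term by at most $Ch^{-1}t$. The slope of $\sigma$ has a positive lower bound, so $F^h$ decreases when $h$ is small. The remaining differences appear only in $\Delta_Y^h$, with non-negative weights. Hence $F^h$ is monotone.

Take $\delta$ so small that $\Phi=u+\phi$ satisfies $\abs{\nabla\Phi}\le p_0$ and $\lambda^{-1}I\le W_\Phi\le\lambda I$ wherever $\abs\phi_2\le\delta$. At such a node, by~\eqref{eq:bellman}, the formula for $F^h[\Phi]$ returns $F[\Phi]$ if the differences are replaced by exact derivatives. The formula is Lipschitz in these quantities. Applying~\eqref{eq:taylor} separately to $u$ and to $\phi$ gives Hypothesis~\ref{hyp:scheme}(b) with $\tau=h^s$, and Hypothesis~\ref{hyp:local} with $\eps=h^s+h$.
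\end{proof}

\end{document}
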